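# ESTIMATION OF BOUNDARY MEASURES FROM DESIGNED SAMPLES: OPTIMAL RATE EXPONENTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Armendáriz, Cuevas and Fraiman (2009) estimated the Minkowski content of a compact body $G\subset\mathbb R^d$ whose complement is standard and whose inner parallel volume is linear up to a quadratic remainder. Their error with $N$ uniform points is close to $N^{-1/(2d)}$, and they suggested that $N^{-1/3}$ is the limit even with ideal information about each point. We find the minimax rate exponents, under uniform versions of their hypotheses, when the points may be placed freely. Let $d\ge3$. If the points are chosen sequentially and each reveals its distance to the complement, the exponent is $1/3$. Sequential inside/outside labels alone attain this exponent if and only if $d\le7$; in higher dimensions their exponent is $2/(d-1)$. If all points must be drawn before any label is seen, the exponent is $1/(d+1)$. In the plane the sequential rate is $N^{-1/2}$. For $d\le7$ we also obtain asymptotic normality with a nearly linear expected number of labels.

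*Keywords:* Minkowski content; minimax lower bound; sequential design; nonparametric set estimation

2020 Mathematics Subject Classification: Primary 62G05; Secondary 60D05, 62L05

## 1. Introduction

Let $G\subset(0,1)^d$, $d\ge2$, be a compact body with boundary $\Gamma$. Write $\mu$ for Lebesgue measure, $B(x,r)$ for a closed ball, and

$$D(x)=\operatorname{dist}(x,\mathbb R^d\setminus G),\qquad V(\varepsilon)=\mu\{x\in G: D(x)\le\varepsilon\}.$$

The Minkowski content of the boundary and its inner version are

$$L_0(G)=\lim_{\varepsilon\to0}\frac{\mu\{x:\operatorname{dist}(x,\Gamma)\le\varepsilon\}}{2\varepsilon},\qquad L_0^-(G)=\lim_{\varepsilon\to0}\frac{V(\varepsilon)}{\varepsilon}.$$

We wish to estimate $L_0=L_0(G)$ from finitely many points, each labelled as lying inside or outside $G$.

Building on [8], Armendáriz, Cuevas and Fraiman [3] treated this problem under three weak assumptions: the two contents agree, the complement of $G$ is standard, and $V(\varepsilon)=L_0\varepsilon+O(\varepsilon^2)$. They used an outer sample of size $n$ to locate the complement and an inner sample of size $m$ to measure a strip along it. Their estimator is asymptotically normal, with error arbitrarily close in order to $n^{-1/(2d)}=m^{-1/3}$. They also found that an ideal estimator, which knows exactly which inner points lie in the strip, has error $m^{-1/3}$, and remarked that this "seems to be the best attainable performance" [3, Section 3].

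This raises two questions. The calculation concerns one estimator, so is the exponent $1/3$ really a barrier? And since almost all the labels are spent on the outer sample, can a better allocation bring the total cost down from $m^{2d/3}$ to about $m$?

We answer both questions at the level of exponents, in the minimax sense. For $d\ge3$ the barrier is real, even if the points are chosen sequentially and the exact values of $D$ are observed. It can be reached with labels alone precisely when $d\le7$. In the plane it can be passed. The optimal exponents $\alpha$, for an error $N^{-\alpha+o(1)}$ from $N$ points, are as follows.

| Design | $d=2$ | $3\le d\le7$ | $d\ge8$ |
|---|---|---|---|
| Sequential, distances observed | $1/2$ | $1/3$ | $1/3$ |
| Sequential, labels observed | $1/2$ | $1/3$ | $2/(d-1)$ |
| Nonsequential, labels observed | not determined here | $1/(d+1)$ | $1/(d+1)$ |

Rates faster than $N^{-1/(2d)}$ are known under rolling or smoothness conditions; see [21], [2], [12] and [1]. Consistency under mild conditions is studied in [7], [16] and [12]. We know of no earlier faster rate under the hypotheses of [3] alone. Designed samples are used in [4] for the surface area of convex bodies, and in [17] and [20] to test whether a set is close to one of small surface area. The latter tests do not estimate the surface area of the set itself. The benefit of sequential sampling for recovering a smooth boundary is analysed in [6].

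Our estimators combine two known devices: multilevel Monte Carlo [14], [13], and a branch-and-bound search whose cost is governed by the number of nearly optimal cells, as in [19]. That number turns out to be controlled by the exponent $(d-1)/2$ familiar from the approximation of convex bodies [9], [5], although no convexity is assumed.

The difficulty in the lower bounds is that the expansion of $V$ must hold at every scale. A large population of small components violates it. We cancel their effect on $V$ by means of a Lipschitz surface with shallow pits of all sizes. Summing parallel volumes over scaled copies of one shape is the method of fractal sprays [18]. Another cancellation of parallel volumes that is special to $d\ge3$ appears in [15].

Section 2 describes the designs, the estimators and the hypotheses. The results are stated and discussed in Section 3 and proved in Section 4.

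## 2. Model and hypotheses

### 2.1. Sampling models and estimators

A procedure with budget $N$ uses a random element $\Xi$, whose law does not depend on $G$, to select at most $N$ points $Z_i\in\mathbb R^d$. It returns a measurable function $\hat L$ of $\Xi$ and the responses at these points. We consider three models.

- *Nonsequential.* The points are functions of $\Xi$ alone, so their joint law is arbitrary. The response at $Z_i$ is its label $\mathbf 1_G(Z_i)$.
- *Sequential.* The response is again the label, but $Z_i$ may also depend on earlier responses.
- *Distance.* The points are chosen sequentially, and the response is $(\mathbf 1_G(Z_i),D(Z_i))$.

The third model contains the information used by the ideal estimator of [3]. For the class $\mathcal G$ defined below, let $R_N$ be the infimum of those $r$ for which some procedure with budget $N$ satisfies

$$\sup_{G\in\mathcal G}\mathrm P(|\hat L-L_0(G)|>r)\le\tfrac14 .$$

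Superscripts indicate the model, so that $R_N^{\rm dist}\le R_N^{\rm seq}\le R_N^{\rm non}$. By Markov's inequality, the minimax mean absolute error is at least $R_N/4$.

To define the estimators, fix a smoothing parameter $\varepsilon>0$ and put

$$\phi(t)=(1-|t-2|)_+,\qquad \phi_\varepsilon(x)=\phi(D(x)/\varepsilon).$$

All variables $U_i,U_{ji}$ below are independent and uniform on $[0,1]^d$. In the distance model we use

$$\tilde L=\frac1{m\varepsilon}\sum_{i=1}^m\phi_\varepsilon(U_i).$$

In the other models we replace $\phi_\varepsilon(x)$ by the output $\Phi_j(x)$ of a local search of depth $j\ge0$.

*Nonsequential search.* Label $x$ and $2^{jd}$ independent uniform points of $B(x,4\varepsilon)$. Let $\hat D$ be the distance from $x$ to the nearest of these points, including $x$, that lies outside $G$. Return $\phi(\hat D/\varepsilon)$, or $0$ if there is no such point.

*Sequential search.* Label $x$, and return $0$ if $x\notin G$. Otherwise take nested dyadic grids of closed cubes with diameters $h_i=2^{-i}\varepsilon$. The cubes of the coarsest grid that meet $B(x,6\varepsilon)$ are active at stage $0$. At each stage $i=0,\dots,j$, proceed as follows, with $K$ as in (A1) below.

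1. For each active cube, with centre $z$, label $\lceil4^dK^{-1}(d+1)(j+1)\rceil$ independent uniform points of $B(z,2h_i)$. Mark the cube if one of them is outside $G$.
2. Let $D_i=2h_i+\min|x-z|$, the minimum being over the centres of marked cubes. If no cube is marked, or if $D_i>6\varepsilon$, stop and return $0$.
3. Retain the marked cubes with $|x-z|\le D_i+h_i$. Their children are active at the next stage.

If the search has not stopped, return $\phi(D_j/\varepsilon)$.

Given integers $0\le j_0\le J$ and weights $\alpha_j\ge1$, let $m_j=\lceil m4^{-j}\alpha_j\rceil$ and

$$\hat L=\frac1{m\varepsilon}\sum_{i=1}^m\Phi_{j_0}(U_i)+\sum_{j=j_0+1}^J\frac1{m_j\varepsilon}\sum_{i=1}^{m_j}\big(\Phi_j(U_{ji})-\Phi_{j-1}(U_{ji})\big).\tag{1}$$

Each search uses fresh randomness.

### 2.2. Hypotheses

For $0<K<1/2$ and $A\ge1$, let $\mathcal G=\mathcal G(K,A)$ consist of the compact bodies $G\subset(0,1)^d$ with the following properties.

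**(A0)** $L_0(G)=L_0^-(G)\le A$.

**(A1)** $\mu(B(x,r)\setminus G)\ge K\mu(B(x,r))$ for all $x\in\Gamma$ and $0<r\le1/A$.

**(A2)** $|V(\varepsilon)-L_0\varepsilon|\le A\varepsilon^2$ for $0<\varepsilon\le1/A$.

These are hypotheses (H0), (H1) and (H3) of [3] with their constants displayed. A body satisfies those hypotheses if and only if it belongs to some $\mathcal G(K,A)$. As in [3], the body need not be connected, and only its complement is required to be standard.

## 3. Asymptotic results

The upper bounds below hold for every $K\in(0,1/2)$ and $A\ge1$. The lower bounds hold for every $K\in(0,1/2)$ and every $A\ge A_0(d,K)$. The positive constants $c,C$ depend only on $d,K,A$, and $N$ is sufficiently large. We write

$$\theta_N=\exp\big(-C\sqrt{\log N}\big),$$

which tends to zero more slowly than any negative power of $N$.

**Theorem 1.** *If $d\ge3$, then*

$$\theta_NN^{-1/3}\le R_N^{\rm dist}\le CN^{-1/3}.$$

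Our main result describes when labels are as useful as distances.

**Theorem 2.** *(a) If $d=2$, then $cN^{-1/2}\le R_N^{\rm dist}\le R_N^{\rm seq}\le CN^{-1/2}$.*

*(b) If $3\le d\le6$, then $\theta_NN^{-1/3}\le R_N^{\rm seq}\le CN^{-1/3}$.*

*(c) If $d\ge7$, then*

$$\theta_NN^{-2/(d-1)}\le R_N^{\rm seq}\le C\Big(\frac{\log N}{N}\Big)^{2/(d-1)}.$$

Without sequential choice, the exponent is strictly smaller in every dimension $d\ge3$.

**Theorem 3.** *If $d\ge3$, then*

$$\theta_NN^{-1/(d+1)}\le R_N^{\rm non}\le CN^{-1/(d+1)}.$$

**Corollary 1.** *For $d\ge3$, the same bounds hold for the contour index $L_0(G)/\mu(G)^{(d-1)/d}$ over the class $\{G\in\mathcal G:\mu(G)\ge1/A\}$.*

Indeed, $N$ additional uniform points estimate $\mu(G)$ with error $O_{\rm P}(N^{-1/2})$, which is negligible at these rates. An estimator of either functional therefore gives one of the other, and the median of a fixed number of repetitions restores the confidence level. All the bodies used in the lower bounds contain a box of fixed size.

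**Theorem 4.** *Let $2\le d\le7$ and $G\in\mathcal G$. Suppose that $\varepsilon=\varepsilon_m$ satisfies $m\varepsilon\to\infty$ and $m\varepsilon^3\to0$. Use the sequential search in (1), with $J=\lfloor\frac13\log_2m\rfloor$, $j_0=\lfloor\frac12\log_2J\rfloor$ and $\alpha_j=j^2$. Then*

$$\sqrt{m\varepsilon}\,(\hat L-L_0)\xrightarrow{\rm w}N\big(0,\tfrac23L_0\big),$$

*and the expected number of labels is $O(m\log^3m)$.*

*The cost of asymptotic normality.* Theorem 4 has the same normalization as Theorem 2 of [3]. Hypotheses (H4) and (H5) there require $n\gg(m/\varepsilon)^{d/2}\gg m^{2d/3}$ outer points. For a surface in $\mathbb R^3$, more than $m^2$ labels are thus replaced by $O(m\log^3m)$. In terms of accuracy, an error $\delta$ in $\mathbb R^3$ costs about $\delta^{-6}$ labels by the method of [3]. Up to factors $\delta^{o(1)}$, it costs $\delta^{-4}$ with the best nonsequential design and $\delta^{-3}$ with the best sequential one.

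*The scope of the bounds.* For $d\ge3$ we determine the exponents, but not the subpolynomial factors. The lower bounds in these dimensions use bodies with infinitely many components, and we do not claim them for connected bodies. The sequential search requires a known value of $K$. Finally, our faster estimators use designs different from those of [3], so they do not decide whether $N^{-1/(2d)}$ is optimal for independent uniform points.

## 4. Proofs

The constants $c,C$, including the one in $\theta_N$, may change from line to line. We write $\omega_d$ for the volume of the unit ball.

### 4.1. Proof of the upper bounds in Theorems 1–3

Let $G\in\mathcal G$ and let $\varepsilon$ be small. By (A0), (A2) and $V\le1$, we have $V(t)\le Ct$ for all $t>0$. Also,

$$\mu(B(y,r)\setminus G)\ge2^{-d}K\mu(B(y,r))\qquad\text{if }D(y)=0,\ r\le1/A.\tag{2}$$

This holds because $B(y,r/2)$ either lies outside $G$ or contains a point of $\Gamma$, to which (A1) applies.

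For $k=1,2$, integration by parts gives $\int\phi_\varepsilon^k\,d\mu=-\int(\phi^k)'(t)V(\varepsilon t)\,dt$. Hence

$$\int\phi_\varepsilon\,d\mu=L_0\varepsilon+O(\varepsilon^2),\qquad\int\phi_\varepsilon^2\,d\mu=\tfrac23L_0\varepsilon+O(\varepsilon^2).\tag{3}$$

Thus $\mathrm E(\tilde L-L_0)^2\le C(\varepsilon^2+1/(m\varepsilon))$. Taking $m=N$ and $\varepsilon=N^{-1/3}$ proves the upper bound in Theorem 1. This is essentially the calculation in [3].

The cost of the sequential search depends on the set of almost nearest points,

$$S(x,h)=\{y: D(y)\le h,\ |x-y|\le D(x)+h\}.$$

For a particular $x$ this may be an entire spherical shell. On average it is much smaller.

**Lemma 1.** *For $0<h\le\varepsilon$,*

$$\int_{\{x\in G:\,D(x)\le\varepsilon\}}\mu(S(x,h))\,dx\le C\varepsilon h(\varepsilon h)^{(d-1)/2}.$$

*Proof.* The left side is the measure of a set of pairs $(x,y)$. Pairs with $|x-y|\le2h$ contribute at most $C\varepsilon h^d$, which is within the bound.

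For the other pairs put $z=(x+y)/2$ and $v=(x-y)/2$. Then $h<|v|\le\varepsilon$ and

$$|v|-h\le D(x)-|v|\le D(z)\le D(y)+|v|\le|v|+h.$$

In particular, $0<D(z)\le2\varepsilon$. Fix $z$, and let $z-w$ be a nearest point of $\{D=0\}$. We have $|w|\le|v|+h$ and $|v+w|\ge D(x)\ge2|v|-h$. By the parallelogram identity,

$$|v-w|^2\le2|v|^2+2(|v|+h)^2-(2|v|-h)^2\le9\varepsilon h.$$

So $v$ belongs both to $B(w,3\sqrt{\varepsilon h})$ and to the shell $\big||v|-D(z)\big|\le h$. The part of any sphere inside a ball of radius $s$ has area at most $d\omega_ds^{d-1}$. The possible values of $v$ therefore have measure at most $Ch(\varepsilon h)^{(d-1)/2}$. Integrating over $z$ and using $V(2\varepsilon)\le C\varepsilon$ proves the lemma. ∎

**Lemma 2.** *For both searches, $\Phi_j(x)=\phi_\varepsilon(x)=0$ outside $\{x\in G:D(x)\le3\varepsilon\}$, and*

$$\mathrm E(\Phi_j(x)-\phi_\varepsilon(x))^2\le C4^{-j}\qquad\text{for all }x.$$

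*The expected number of labels used by the sequential search at $x$ is at most $C(j+1)(1+s_j(x))$, where $s_j\ge0$ and $\int s_j\,d\mu\le C\varepsilon2^{j(d-1)/2}$.*

*Proof.* Both searches return $0$ when $x\notin G$, and both $\hat D$ and $D_i$ are at least $D(x)$. This gives the first assertion.

Let $y$ be a point of $\{D=0\}$ nearest to $x$. In the nonsequential search, (2) shows that, for $D(x)\le3\varepsilon$ and $0<s\le1$,

$$\mathrm P(\hat D-D(x)>s\varepsilon)\le\exp(-c2^{jd}s^d).$$

The mean square bound follows because $\phi$ is $1$-Lipschitz with values in $[0,1]$.

Consider the sequential search at $x\in G$. If $D(x)>6\varepsilon$, it stops at stage $0$, having used $O(j+1)$ labels. Otherwise choose nested grid cubes $Q_0\supset Q_1\supset\cdots$ containing $y$. Say that the search fails if some $Q_i$ is examined but not marked. The ball sampled for $Q_i$ contains $B(y,h_i)$, so by (2) each sampled point is outside $G$ with probability at least $4^{-d}K$. Failure therefore has probability at most

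$$(j+1)e^{-(d+1)(j+1)}\le2^{-jd}.$$

Suppose that the search does not fail. By induction, at every stage reached, $Q_i$ is active and marked, and $D(x)\le D_i\le D(x)+3h_i$; it is also retained unless the search stops. If the search stops because $D_i>6\varepsilon$, then $D(x)>3\varepsilon$ and the output $0$ is exact. Otherwise the error is at most $3\cdot2^{-j}$. This proves the mean square bound.

Without failure, every cube retained at stage $i$ is contained in $S(x,5h_i)$. In any event at most $C2^{jd}$ cubes are examined, so failure contributes $O(1)$ to their expected number. The cost bound thus holds with

$$s_j(x)=\mathbf 1_{\{x\in G,\ D(x)\le6\varepsilon\}}\sum_{i=0}^jh_i^{-d}\mu(S(x,5h_i)).$$

Lemma 1, applied with $6\varepsilon$ and $5h_i$, bounds the integral of $s_j$. ∎

The expectations in (1) telescope. From (3) and Lemma 2 we obtain

$$|\mathrm E\hat L-L_0|\le C(\varepsilon+2^{-J}),\qquad\operatorname{var}\hat L\le\frac C{m\varepsilon}\Big(1+\sum_{j=j_0+1}^J\alpha_j^{-1}\Big).$$

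Take $j_0=0$, $\varepsilon=2^{-J}$, $m=\varepsilon^{-3}$ and $\alpha_j=\min(j,J+1-j)^2$. The mean square error is then $O(\varepsilon^2)$.

For $d\ge3$, the nonsequential version uses at most

$$Cm\sum_{j=1}^J\alpha_j2^{j(d-2)}\le C\varepsilon^{-(d+1)}$$

labels. The expected cost of the sequential version is at most

$$C\varepsilon^{-3}+CJ\varepsilon^{-2}\sum_{j=1}^J\alpha_j2^{j(d-5)/2}.$$

This is $O(\varepsilon^{-3})$ for $d\le6$ and $O(J\varepsilon^{-(d-1)/2})$ for $d\ge7$. Terminate the procedure if it reaches eight times the bound on its expected cost. The inequalities of Markov and Chebyshev now give the upper bounds in Theorems 2(b), 2(c) and 3.

For $d=2$ we first locate the support of $\phi_\varepsilon$, as follows.

1. Label $\varepsilon^{-2}$ uniform points of $[-1,2]^2$.
2. Take a uniformly shifted grid of squares of diameter $\varepsilon$ and label its centres in $[0,1]^2$. Keep those that lie in $G$ and are within $2\sqrt\varepsilon$ of an outside point from step 1.
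3. For each kept centre $z$, label $\lceil\varepsilon^{-1/2}\rceil$ uniform points of $B(z,5\varepsilon)$. Let $W$ be the union of the squares for which an outside point is found, together with a fixed set of area $\varepsilon$.

The expected number of kept centres is at most $C\varepsilon^{-2}V(2\sqrt\varepsilon)\le C\varepsilon^{-3/2}$. The expected cost is therefore $O(\varepsilon^{-2})$. Likewise, $\mathrm E\mu(W)\le\varepsilon+V(5\varepsilon)\le C\varepsilon$.

Cover $\Gamma$ by $O(1/\varepsilon)$ balls of radius $\sqrt\varepsilon/2$ centred on $\Gamma$. By (A1), each contains an outside point from step 1, except with probability $e^{-c/\varepsilon}$. A square meeting $\{\varepsilon\le D\le3\varepsilon\}$ has a centre with $0<D\le4\varepsilon$. If all the balls contain outside points, this centre is kept, and by (2) it passes step 3 except with probability $e^{-c/\sqrt\varepsilon}$. Hence, with probability at least $0.9$, the set $W$ contains the support of $\phi_\varepsilon$ and $\varepsilon\le\mu(W)\le C\varepsilon$.

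Now draw the variables $U_i,U_{ji}$ uniformly from $W$, multiply (1) by $\mu(W)$, and take $m=\varepsilon^{-2}$, leaving the other parameters unchanged. Conditionally on such a set $W$, Lemma 2 gives bias $O(\varepsilon)$ and variance $O(1/m)$. A search of depth $j$ has expected cost $O((j+1)2^{j/2})$, so the total expected cost is $O(m)$. Terminating at a sufficiently large multiple of $\varepsilon^{-2}$ proves the upper bound in Theorem 2(a).

### 4.2. Proof of Theorem 4

Use the same $U_i$ in $\tilde L$ and $\hat L$. The summands of $\sqrt{m\varepsilon}\,\tilde L$ are bounded by $(m\varepsilon)^{-1/2}\to0$. Lindeberg's theorem, (3) and $m\varepsilon^3\to0$ give the asserted limit for $\tilde L$.

By Lemma 2,

$$m\varepsilon\,\mathrm E(\hat L-\tilde L)^2\le C\Big(m\varepsilon4^{-J}+4^{-j_0}+\sum_{j>j_0}j^{-2}\Big).$$

The right side tends to zero, since $m\varepsilon4^{-J}\le C(m\varepsilon^3)^{1/3}$ and $j_0\to\infty$. Thus $\hat L$ has the same limit law.

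Eventually $\varepsilon2^J\le1$ and $m4^{-J}\ge1$. As $d\le7$ and $4^{j_0}\le J$, the expected cost is at most

$$Cm(j_0+1)4^{j_0}+Cm\sum_{j=1}^Jj^3(4^{-j}+\varepsilon2^j)\le CmJ^3.\qquad∎$$

### 4.3. Bodies with a controlled parallel volume

In this subsection $d\ge3$. From now on all constants depend only on $d$ and $K$. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*Pits and balls.* Choose $\lambda\in(0,1]$ so that the cone $\{(x,s):s<-\lambda|x|\}$ occupies a fraction at least $K$ of the unit ball. A *profile* is a smooth function $f:\mathbb R^{d-1}\to[0,1]$, supported in $[0,1]^{d-1}$, with $|\nabla f|\le\lambda$. It describes the set $\{(x,s):s\ge-f(x)\}$, which reaches into its complement in a pit of depth $f$.

For $|y|\le t$ put $\kappa_t(y)=t-\sqrt{t^2-|y|^2}$, so that $|y|^2/(2t)\le\kappa_t(y)\le|y|^2/t$. Define

$$f_t(x)=\min_{|y-x|\le t}\{f(y)+\kappa_t(y-x)\}.$$

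Then $0\le f_t\le f$, and the ball of radius $t$ centred at $(x,s)$ lies in the set exactly when $s\ge t-f_t(x)$. Compared with a flat boundary, the pit adds inner parallel volume and surface area

$$\psi_f(t)=\int(f-f_t)\,dx,\qquad b_f=\int\big(\sqrt{1+|\nabla f|^2}-1\big)\,dx,$$

respectively. Its *remainder* is $\xi_f(t)=\psi_f(t)-b_ft$.

Suppose that $\|\nabla^2f\|\le M$, where $M\ge1$. The graph then has reach at least $1/M$ and principal curvatures $|k_i|\le M$. Steiner's formula [10] gives

$$\xi_f(t)=\int_{\rm graph}\int_0^t\Big(\prod_{i=1}^{d-1}(1-sk_i)-1\Big)\,ds\,dS,\qquad t<1/M.\tag{4}$$

Moreover, $f_t$ is $1$-Lipschitz and $f_{t+s}=(f_t)_s$, so $0\le f_t-f_{t+s}\le s$. Hence $\psi_f$ is $1$-Lipschitz. Together with (4), this yields

$$|\xi_f'(t)|\le C\min(1,Mt)\ \text{ a.e.},\qquad|\xi_f(t)|\le C\min(t,Mt^2).\tag{5}$$

For the unit ball the area and the remainder are

$$b_\circ=d\omega_d,\qquad\xi_\circ(t)=\omega_d\big(1-(1-t)_+^d-dt\big)\le0,$$

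and (5) holds with $M=1$. A pit or ball of *size* $r$ is a copy dilated by $r$. Its area is $br^{d-1}$ and its remainder is $r^d\xi(\varepsilon/r)$.

*Assembly.* Let

$$Q=[\tfrac18,\tfrac78]^{d-1}\times[\tfrac58,\tfrac78],\qquad P_1=[\tfrac18,\tfrac14]^d,\qquad P_2=[\tfrac38,\tfrac12]^d.$$

We attach countably many pits to the lower face of $Q$, with nonoverlapping base cubes in $[\frac14,\frac34]^{d-1}$. We also place one family of balls in $P_1$ and another in $P_2$. Choose $\Lambda\ge3$ with $(3/\Lambda)^d\le\frac12-K$. A ball of radius $r$ is put at the centre of a dyadic cube with side in $[2\Lambda r,4\Lambda r)$, and these cubes do not overlap.

To pack the cubes, identify the dyadic subcubes of a container with $2^d$-adic intervals by numbering the children of each cube. Then fill consecutive intervals in order of decreasing size. This succeeds whenever the total volume is at most that of the container. The bases of the pits are packed in the same way after rounding their sides up. Thus there is a constant $c_0\in(0,1)$ such that the construction is possible, with all sizes at most $1/32$, whenever

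$$\sum_ir_i^{d-1}\le c_0.\tag{6}$$

The sum runs over all pits and balls.

Let $G$ be the closure of the resulting set. We may translate $P_2$, or the whole of $G$, by a vector in $[0,1/32]^d$. If the second family is finite, we may place it anywhere in $P_2$, provided that the balls enlarged by the factor $\Lambda$ do not overlap.

**Lemma 3.** *Under (6), the body $G$ satisfies (A0) and (A1) for all sufficiently large $A$, depending only on $d$ and $K$. Moreover, $L_0(G)=L_0(Q)+\sum_ib_ir_i^{d-1}$, and*

$$V(\varepsilon)=L_0(G)\varepsilon+\sum_ir_i^d\xi_i(\varepsilon/r_i)+O(\varepsilon^2),\qquad\varepsilon\le1/32.\tag{7}$$

*Proof.* Let $g$ be the sum of the scaled and translated profiles. It is nonnegative and $\lambda$-Lipschitz, and it vanishes on the boundary of every base cube. If $x$ is in a base cube, the minimum defining $g_\varepsilon(x)$ may be restricted to that cube: a point $y$ outside it can be replaced by the point where the segment from $x$ to $y$ leaves it. The contributions of the pits to $V$ are therefore additive, as are those of the balls. This gives (7), with the stated coefficient of $\varepsilon$. By (5) and dominated convergence, that coefficient is $L_0^-(G)$.

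We next check the two-sided content. A closed set that is a Lipschitz image of a bounded subset of $\mathbb R^{d-1}$ has Minkowski content equal to its $(d-1)$-dimensional Hausdorff measure [11, Theorem 3.2.39]. This applies to the boundary of the box with its pits.

The balls with $r_i>\varepsilon$ have disjoint outer $\varepsilon$-shells. By dominated convergence their total volume is $\varepsilon b_\circ\sum r_i^{d-1}+o(\varepsilon)$, where the sum is over all balls. In either infinite family, the cubes of the remaining balls have total volume $T=o(\varepsilon)$ and occupy one interval in the packing order. They thus lie in two dyadic cubes of volume at most $2^dT$, whose $\varepsilon$-neighbourhoods have volume $O(T+\varepsilon^d)=o(\varepsilon)$. This also shows that taking the closure added only finitely many points. Hence (A0) holds.

On the lower face of the box, (A1) follows from the choice of $\lambda$. On the other faces there is a supporting half-space. Finally, let $x$ be a boundary point of one family of balls, and let $r\le1/A$ be small enough that $B(x,r)$ misses the rest of $G$. At most one ball contains $x$, and it covers at most half of $B(x,r)$. Any other ball meeting $B(x,r)$ has $(\Lambda-1)r_i\le r$, so its enlargement lies in $B(x,3r)$. These other balls have total volume at most $(3/\Lambda)^d\mu(B(x,r))$. This proves (A1). ∎

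*Size densities.* For a function $\eta$ on $(0,\infty)$ write

$$[\xi,\eta](\varepsilon)=\int_0^\infty r^d\xi(\varepsilon/r)\eta(r)\,dr.$$

Suppose that $\eta\ge0$ is supported in $(0,1]$ and $\int r^{d-1}\eta\,dr<\infty$, and put $\nu(r)=\int_r^\infty\eta$. Consider a family of copies of one shape, with $\sum r_i^{d-1}<\infty$ and counting function $\mathcal N(r)=\#\{i:r_i\ge r\}$. By (5), the derivative of $r\mapsto r^d\xi(\varepsilon/r)$ is bounded by $C\min(\varepsilon r^{d-2},M\varepsilon^2r^{d-3})$. Fubini's theorem gives

$$\Big|\sum_ir_i^d\xi(\varepsilon/r_i)-[\xi,\eta](\varepsilon)\Big|\le CM\varepsilon^2\int_0^\infty r^{d-3}|\mathcal N(r)-\nu(r)|\,dr.\tag{8}$$

The *family with density* $\eta$ is the one with $\mathcal N=\lfloor\nu\rfloor$. It satisfies $\sum r_i^k\le\int r^k\eta\,dr$ for every $k>0$. If $\eta$ is supported in $(0,\rho]$, the right side of (8) for this family is at most $CM\rho^{d-2}\varepsilon^2$.

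Balls have negative remainders. The next lemma provides pits whose remainder is positive after averaging over scales. It uses the classical logarithmic cutoff, which shows that points in the plane have zero capacity.

**Lemma 4.** *For every sufficiently large integer $\ell$, with $a=1/\ell$, there is a profile $f$ with $\|\nabla^2f\|\le1$ such that*

$$e^{-10\ell}\le I:=\int_0^\infty\xi_f(t)t^{-2-a}\,dt\le C.$$

*Proof.* Put $q=e^{-\ell}$, $h=q^5$ and $\varrho(x)=\operatorname{dist}(\ell(x_1,x_2),\mathbb Z^2)$. Let $f=h\zeta u$, where

$$\zeta(x)=\prod_{i=1}^{d-1}\vartheta(\ell x_i)\vartheta(\ell(1-x_i)),\qquad u(x)=\vartheta\big(2+\ell^{-1}\log\varrho(x)\big).$$

Thus $u=0$ where $\varrho\le q^2$ and $u=1$ where $\varrho\ge q$. In between, $|\nabla u|\le C/\varrho$ and $\|\nabla^2u\|\le C\ell/\varrho^2$. It follows that $|\nabla f|\le C\ell q^3$ and $\|\nabla^2f\|\le C\ell^2q$, so $f$ is a profile with the required bound for large $\ell$. Also,

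$$b_f\le\tfrac12\int|\nabla f|^2\le Ch^2\Big(\ell+\int_{q^2}^q\frac{ds}s\Big)\le Ch^2\ell.$$

Consider $t\in[8q^2/(h\ell^2),\,1/(2h\ell^2)]$. Then $1\le t\le1/h$, and $s=\ell\sqrt{ht/2}$ lies in $[2q,1/2]$. The set where $\zeta=1$ and $q\le\varrho\le s$ has measure

$$(1-2/\ell)^{d-1}\pi(s^2-q^2)\ge cs^2.$$

At each of its points $f=h$, and there is a zero of $f$ within distance $s/\ell$. Hence $f_t\le s^2/(\ell^2t)=h/2$ there, and

$$\psi_f(t)\ge chs^2\ge ch^2\ell^2t.$$

This interval of $t$ has logarithmic length $2\ell-\log16$, and $t^{-a}\ge e^{-5}$ on it. Using $\psi_f\ge0$, (5) and $h^{-2a}=e^{10}$, we obtain

$$I\ge ch^2\ell^3-b_f\int_{h^2}^\infty t^{-1-a}\,dt-C\int_0^{h^2}t^{-a}\,dt\ge h^2(c\ell^3-C\ell^2)\ge h^2$$

for large $\ell$. The upper bound follows from $\xi_f(t)\le\min(1,Ct^2)$. ∎

Let $\eta_a(r)=r^{a-d}\mathbf 1_{(0,1]}(r)$. For a remainder satisfying (5) with $M=1$, the substitution $t=\varepsilon/r$ gives

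$$[\xi,\eta_a](\varepsilon)=\varepsilon^{1+a}\int_0^\infty\xi(t)t^{-2-a}\,dt+O(\varepsilon^2).$$

For the ball, this integral is a negative number $I_\circ$ with $c\ell\le|I_\circ|\le C\ell$.

The *reserve pits* are the family with the profile of Lemma 4 and density $\frac12c_0a\eta_a$. They contribute at most $c_0/2$ to (6). Put $\gamma=c_0aI/(2|I_\circ|)$, so that $e^{-11\ell}\le\gamma\le C\ell^{-2}$ for large $\ell$. The terms in $\varepsilon^{1+a}$ now cancel, and (8) gives

$$\sum_{\rm reserve\ pits}r_i^d\xi_f(\varepsilon/r_i)+[\xi_\circ,\gamma\eta_a](\varepsilon)=O(\varepsilon^2),\tag{9}$$

uniformly in $\ell$. A family of balls with density at most $2\gamma\eta_a$ contributes at most $2\gamma\ell\le C/\ell$ to (6).

For the rest of the paper, $\ell=\lceil\sqrt{\log N}\rceil$. In particular, $\gamma\ge\theta_N$ and $N^{-a}\ge\theta_N$.

### 4.4. Proof of the lower bounds in Theorems 1 and 2(b)

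Define $\rho$ by $N\rho^{3-a}=c_1\gamma$, where $c_1$ is a small constant. Then $\theta_NN^{-1/3}\le\rho\le N^{-1/3}$. Let $\eta$ be the restriction of $\gamma\eta_a$ to $[\rho/2,\rho]$, and set

$$B_0=\int\eta\,dr\asymp\gamma\rho^{1+a-d},\qquad B_1=B_0+\rho^{2-d}.$$

We have $B_1/B_0\to1$. Since $d\ge3$,

$$\sqrt{B_1}\le C\sqrt\gamma\,\rho^{(1-d)/2}\le C\sqrt\gamma\,\rho^{2-d}.\tag{10}$$

We define two priors $\Pi_0,\Pi_1$. Under both, the box carries the reserve pits and $P_1$ contains the balls with density $\gamma\eta_a-\eta$. Divide $P_2$ into $n\asymp\rho^{-d}$ equal cubes of side at least $2\Lambda\rho$. Under $\Pi_k$, each cube independently contains a concentric ball with probability $\pi_k=B_k/n$. Its radius has density $\eta/B_0$. Note that

$$\pi_0\asymp\gamma\rho^{1+a},\qquad\pi_1-\pi_0\asymp\rho^2.$$

Let $\mathcal N$ count the random balls and let $\nu(r)=\int_r^\infty\eta$. Under $\Pi_k$, the variable $\mathcal N(r)$ is binomial with mean $(B_k/B_0)\nu(r)$. By (10),

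$$\mathrm E\int_0^\rho r^{d-3}|\mathcal N(r)-\nu(r)|\,dr\le C\rho^{d-2}\big(\sqrt{B_1}+\rho^{2-d}\big)\le C.$$

The contribution of these balls to (6) has mean $O(\gamma)=o(1)$. By Markov's inequality, Lemma 3, (8) and (9), we have $G\in\mathcal G$ with probability at least $0.99$ under either prior, provided that $A\ge A_0(d,K)$.

Apart from a constant common to both priors, $L_0(G)$ is the total area of the random balls. Its means $l_0,l_1$ satisfy $l_1-l_0\ge c\rho$. By (10), its standard deviation is at most $C\rho^{d-1}\sqrt{B_1}=o(\rho)$. Thus, with $\Pi_k$-probability at least $0.98$,

$$G\in\mathcal G\quad\text{and}\quad|L_0(G)-l_k|\le(l_1-l_0)/4.\tag{11}$$

Take any procedure in the distance model. The response at a point is determined by the nonrandom part of $G$ and the contents of at most one of the $n$ cubes. Reveal those contents at each query. Given the past, an unvisited cube still has its prior law, and the law of the radius is the same under both priors. By the chain rule, the Kullback–Leibler divergence between the two laws of the full record is at most

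$$N\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{CN\rho^{3-a}}\gamma=Cc_1.$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $0.1$. The two error probabilities of any test between the priors therefore sum to at least $0.9$.

If $R_N^{\rm dist}<(l_1-l_0)/4$, comparing a suitable estimator with $(l_0+l_1)/2$ would give, by (11), a test whose error probabilities sum to at most $2(0.25+0.02)$. This is a contradiction. Hence $R_N^{\rm seq}\ge R_N^{\rm dist}\ge c\rho\ge\theta_NN^{-1/3}$. ∎

### 4.5. Proof of the remaining lower bounds

We use the following coupling argument. Let $(G_+,G_-)$ be a random pair in $\mathcal G$, independent of $\Xi$, with $|L_0(G_+)-L_0(G_-)|\ge\Delta$. Suppose that every procedure, run on both bodies with the same $\Xi$, receives identical responses with probability greater than $1/2$. On that event one of its two errors is at least $\Delta/2$. Therefore

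$$R_N\ge\Delta/2.\tag{12}$$

For $d=2$, let $G_+$ be a fixed disc. Obtain $G_-$ by adding a disc of radius $cN^{-1/2}$, centred uniformly in a fixed square away from $G_+$. Both bodies belong to $\mathcal G$ for large $A$, since the remainder of any disc is at most $\pi\varepsilon^2$ in absolute value. Labels and distances agree outside the small disc. For small $c$, the $N$ points selected in the run on $G_+$ miss that disc with probability at least $0.9$. Thus (12) completes the proof of Theorem 2(a).

Now let $d\ge3$. For Theorems 2(c) and 3 we shall reverse a small bump in each of a family of pits. The next lemma lets us restore (A2) by adjusting the balls. Put

$$e_\rho(r)=r^{-d}\vartheta(r/\rho-1).$$

**Lemma 5.** *Let $\xi$ be continuous, with $\xi(t)/\min(t,t^2)$ bounded, and let $\rho>0$. There is a function $\eta=\eta_{\xi,\rho}$, possibly of both signs, such that $[\xi_\circ,\eta]=[\xi,e_\rho]$ and*

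$$|\eta(r)|\le C\rho r^{-d-1}\max_{r/(2\rho)\le t\le r/\rho}|\xi(t)|.\tag{13}$$

*If $\xi$ is also bounded, then*

$$b_\circ\int_0^\infty r^{d-1}\eta(r)\,dr=-\int_0^\infty\xi(t)t^{-2}\,dt.\tag{14}$$

*Proof.* With $\Omega(r)=r\vartheta(r/\rho-1)$, we have

$$T(\varepsilon):=[\xi,e_\rho](\varepsilon)=\int_0^\infty\xi(t)\,\Omega(\varepsilon/t)\,\frac{dt}t.$$

This function is smooth, and $T(0+)=T'(0+)=0$. For $2\le j\le d+1$, the derivative $\Omega^{(j)}$ is supported in $[\rho,2\rho]$ and bounded by $C\rho^{1-j}$. Hence

$$|T^{(j)}(\varepsilon)|\le C\rho\varepsilon^{-j}\max_{\varepsilon/(2\rho)\le t\le\varepsilon/\rho}|\xi(t)|.$$

In particular, $T^{(j)}(\varepsilon)=O(\varepsilon^{1-j})$ at infinity. Set $\eta=(-1)^dT^{(d+1)}/(\omega_d\,d!)$, which satisfies (13). Repeated integration by parts gives

$$T''(\varepsilon)=-\omega_d\,d(d-1)\int_\varepsilon^\infty(r-\varepsilon)^{d-2}\eta(r)\,dr.$$

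The kernel here is the second derivative in $\varepsilon$ of $r^d\xi_\circ(\varepsilon/r)$. Integrating twice from zero yields $T=[\xi_\circ,\eta]$. Fubini's theorem applies because (13) gives $\eta(r)=O(\min(r^{1-d},r^{-d}))$.

If $\xi$ is bounded, then $r^{d-1}\eta$ is integrable. Divide the identity by $\varepsilon$ and let $\varepsilon\to\infty$. Dominated convergence gives (14). ∎

Let $o$ be the centre of $[0,1]^{d-1}$. Fix a smooth $\zeta_0:\mathbb R^{d-1}\to[0,1]$ equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. For small $\sigma>0$ and a small constant $\beta$, define the bump

$$w_z(x)=\beta\sigma\,\zeta_0((x-z)/\sigma).$$

We treat two cases together.

- *Sequential case* ($d\ge7$). Put $\tau=\sigma$ and $f(x)=\beta\sigma\zeta_0(x-o)$. The point $z$ ranges over $(o+2\sigma\mathbb Z^{d-1})\cap B(o,1/8)$.
- *Nonsequential case* ($d\ge3$). Put $\tau=1$, $z=o$ and
$$f(x)=\beta\zeta_0(x-o)\big(\sigma+|x-o|\,\vartheta(|x-o|/\sigma-1)\big).$$

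In the first case the bump is hidden on the flat floor of a pit. In the second it sits on the flattened tip of a cone. In both cases $f=\beta\sigma$ on the support of $w_z$. For small $\beta$, the functions $f$ and $f\pm w_z$ are profiles bounded by $\tau$, with $M=1/\sigma$. The area $b_{f\pm w_z}$ depends on neither the sign nor $z$. Put

$$\xi_*=\xi_{f+w_o},\qquad\chi_\pm=\xi_{f\pm w_z}-\xi_*=\psi_{f\pm w_z}-\psi_{f+w_o}.$$

**Lemma 6.** *For small $\sigma$, uniformly in $z$,*

$$|\chi_\pm(t)|\le C\sigma\min(1,\tau^2t^2),\qquad\int_0^\infty(\chi_-(t)-\chi_+(t))\,t^{-2}\,dt\ge c\sigma\tau.$$

*Proof.* For $t<\sigma$, the integrals in (4) differ only over the bumps. Therefore

$$|\chi_\pm(t)|\le C\sigma^{d-2}t^2\le C\sigma\tau^2t^2.\tag{15}$$

Let $t\ge\sigma$. The functions $(f\pm w_z)_t$ and $f_t$ differ by at most $\sigma$. They can differ at $x$ only if a minimizer for one of them lies in the support of $w_z$. Every minimizer is within $\min(t,\sqrt{2\tau t})$ of $x$. It follows that

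$$|\psi_{f\pm w_z}(t)-\psi_f(t)|\le C\sigma\min\Big\{1,\big(\sigma+\min(t,\sqrt{2\tau t})\big)^{d-1}\Big\}.$$

This is at most $C\sigma\min(1,(\sigma t)^{(d-1)/2})$ in the sequential case, and at most $C\sigma\min(1,t^{d-1})$ in the nonsequential case. The first assertion follows.

For the second, write

$$\chi_-(t)-\chi_+(t)=\int\big((f+w_z)_t-(f-w_z)_t\big)\,dx-2\int w_z\,dx.\tag{16}$$

The first integrand is nonnegative and the last term is $O(\sigma^d)$. Using (15) for $t<\sigma$, we see that the negative part of $\chi_--\chi_+$ contributes at most $C\sigma^{d-1}=o(\sigma\tau)$ to the integral in the lemma.

Let $t_1=2^{-10}/\tau$, $t\in[t_1,2t_1]$ and $|x-z|\le c_2$, where $c_2$ is a small constant. Since $f-w_z$ vanishes at $z$,

$$(f-w_z)_t(x)\le\kappa_t(z-x).$$

A minimizer $y$ for $(f+w_z)_t(x)$ is within $1/16$ of $x$, and so lies in $B(o,1/4)$.

In the sequential case this gives $(f+w_z)_t(x)\ge\beta\sigma$, whereas $\kappa_t(z-x)\le c_2^2/t_1\le\beta\sigma/2$. In the nonsequential case, $f(y)\ge\beta(\sigma+|y-z|)/3$ and $|\nabla\kappa_t(z-x)|\le\beta/3$. Convexity of $\kappa_t$ then gives

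$$(f+w_z)_t(x)\ge f(y)+\kappa_t(z-x)-\tfrac\beta3|y-z|\ge\kappa_t(z-x)+\tfrac{\beta\sigma}3.$$

In both cases the first integrand in (16) is at least $\beta\sigma/3$ on $B(z,c_2)$. Hence $\chi_--\chi_+\ge c\sigma$ on $[t_1,2t_1]$, and this interval contributes at least $c\sigma\tau$. ∎

*The two bodies.* Take $\sigma=c_3N^{-1/(d-1)}$ in the sequential case and $\sigma=N^{-1/(d+1)}$ in the nonsequential case. Set

$$\rho_0=N^{-2},\qquad\rho_1=\sigma\tau^2,\qquad p=c_4\gamma(\sigma\rho_0)^a,$$

where $c_3,c_4$ are small constants. Then $\theta_N\le p\le e^{-\sqrt{\log N}}$. With the notation of Lemma 5, put

$$\eta_*=\eta_{\xi_*,\rho_0}-\eta_{\xi_*,\rho_1},\qquad\eta_\pm=\eta_{\chi_\pm,\rho_0}.$$

By (5), $|\xi_*(t)|\le C\sigma^{-a}t^{1+a}$. From (13) and Lemma 6 we get

$$|\eta_*(r)|\le C(\sigma\rho_0)^{-a}r^{a-d},\qquad|\eta_\pm(r)|\le\bar\eta(r):=C\rho_0r^{-d-1}\min(1,r^2/\rho_0^2).$$

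Since $\bar\eta(r)\le C\rho_0^{-a}r^{a-d}$, we can fix $c_4$ so that

$$p\big(|\eta_*(r)|+\bar\eta(r)\big)\le\gamma r^{a-d}\qquad\text{for all }r>0.\tag{17}$$

Assemble $G_\pm$ from four families:

1. the reserve pits;
2. *test pits*, with profile $f\pm w_z$ and density $p(e_{\rho_0}-e_{\rho_1})$;
3. balls in $P_1$, with density $\gamma\eta_a-p(\eta_*+\bar\eta)\mathbf 1_{(0,1]}$;
4. balls in $P_2$, with density $p(\bar\eta-\eta_\pm)\mathbf 1_{(0,1]}$.

The density of the test pits is nonnegative and supported in $[\rho_0,2\rho_1]$. They contribute $O(p\log N)=o(1)$ to (6). By (17), the two ball densities lie between $0$ and $2\gamma\eta_a$. Thus (6) holds. Families 1 and 3, and the sizes and positions of the test pits, depend on neither the sign nor $z$.

We now check (A2). For the test pits, the error in (8) is $O(\sigma^{-1}\rho_1^{d-2}\varepsilon^2)=O(\varepsilon^2)$. By Lemma 6,

$$|[\chi_\pm,e_{\rho_1}](\varepsilon)|\le C\sigma\tau^2\varepsilon^2/\rho_1=C\varepsilon^2.$$

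By Lemma 5, the total remainder of the test pits is therefore

$$p\,[\xi_\circ,\eta_*+\eta_\pm](\varepsilon)+O(\varepsilon^2).$$

By (17), restricting $\eta_*+\eta_\pm$ to $(0,1]$ changes this by at most $C\varepsilon^2\int_1^\infty r^{a-2}dr=O(\varepsilon^2)$. The two ball densities sum to $\gamma\eta_a-p(\eta_*+\eta_\pm)\mathbf 1_{(0,1]}$. Hence families 2–4 together have remainder $[\xi_\circ,\gamma\eta_a]+O(\varepsilon^2)$. It follows from (7) and (9) that $G_\pm\in\mathcal G$ for $A\ge A_0(d,K)$.

Only family 4 contributes to the difference of the boundary measures. Truncating its density at $1$ changes its area by $O(\rho_0)$. Rounding its counting function changes the area by at most

$$C\int_0^\infty r^{d-2}\min(1,\rho_0r^{-d})\,dr\le C\rho_0^{(d-1)/d}=o(1/N).$$

So (14) and Lemma 6 give

$$L_0(G_-)-L_0(G_+)=p\int_0^\infty(\chi_--\chi_+)\,t^{-2}\,dt+o(1/N)\ge cp\sigma\tau.\tag{18}$$

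On the other hand, the volume of family 4 is at most

$$C\int_0^1r^d\bar\eta(r)\,dr\le C\rho_0\log N=o(1/N).\tag{19}$$

*End of the proof of Theorem 2(c).* Choose $z$ uniformly among its possible values, of which there are at least $c\sigma^{1-d}$. Independently, translate $P_2$ by a uniform vector in $[0,1/32]^d$. Let $G'$ be the body consisting of the box, families 1 and 3, and the test pits with their profile replaced by $f$. It does not depend on either random choice.

The bumps $w_z$ have disjoint supports, and a point of $\mathbb R^d$ projects into the interior of at most one base cube. By (19), the probability that a fixed point has a label in $G_+$ or $G_-$ different from its label in $G'$ is at most $C\sigma^{d-1}+o(1/N)$.

Run any sequential procedure on $G'$. Its points are independent of $z$ and of the translation. For small $c_3$, with probability at least $0.9$, all of them have the same label in the three bodies. On this event the three runs coincide. By (12) and (18),

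$$R_N^{\rm seq}\ge cp\sigma^2\ge\theta_NN^{-2/(d-1)}.\qquad∎$$

*End of the proof of Theorem 3.* Here $\rho_1=\sigma$, and the sizes of the test pits satisfy $\sum r_i^d\le2p\rho_1$. By (19),

$$\mu(G_+\triangle G_-)\le Cp\sigma^{d+1}+o(1/N)=o(1/N).$$

Translate both bodies by the same uniform vector in $[0,1/32]^d$. The points of a nonsequential design are independent of this vector. With probability tending to one, they all miss the translated symmetric difference. By (12) and (18),

$$R_N^{\rm non}\ge cp\sigma\ge\theta_NN^{-1/(d+1)}.\qquad∎$$

## References

[1] Aaron, C., Cholaquidis, A. and Fraiman, R. (2022). Estimation of surface area. *Electron. J. Statist.* **16**, 3751–3788.

[2] Arias-Castro, E. and Rodríguez-Casal, A. (2017). On estimating the perimeter using the alpha-shape. *Ann. Inst. H. Poincaré Prob. Statist.* **53**, 1051–1068.

[3] Armendáriz, I., Cuevas, A. and Fraiman, R. (2009). Nonparametric estimation of boundary measures and related functionals: asymptotic results. *Adv. Appl. Prob.* **41**, 311–322.

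[4] Belkin, M., Narayanan, H. and Niyogi, P. (2006). Heat flow and a faster algorithm to compute the surface area of a convex body. In *Proc. 47th IEEE Symp. Foundations of Computer Science*, pp. 47–56.

[5] Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* **16**, 852–853.

[6] Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Trans. Inf. Theory* **54**, 2339–2353.

[7] Cuevas, A., Fraiman, R. and Györfi, L. (2013). Towards a universally consistent estimator of the Minkowski content. *ESAIM Prob. Statist.* **17**, 359–369.

[8] Cuevas, A., Fraiman, R. and Rodríguez-Casal, A. (2007). A nonparametric approach to the estimation of lengths and surface areas. *Ann. Statist.* **35**, 1031–1051.

[9] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227–236.

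[10] Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* **93**, 418–491.

[11] Federer, H. (1969). *Geometric Measure Theory*. Springer, New York.

[12] García Trillos, N., Slepčev, D. and von Brecht, J. (2017). Estimating perimeter using graph cuts. *Adv. Appl. Prob.* **49**, 1067–1090.

[13] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operat. Res.* **56**, 607–617.

[14] Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *J. Complexity* **14**, 151–175.

[15] Heveling, M., Hug, D. and Last, G. (2004). Does polynomial parallel volume imply convexity? *Math. Ann.* **328**, 469–479.

[16] Jiménez, R. and Yukich, J. E. (2011). Nonparametric estimation of surface integrals. *Ann. Statist.* **39**, 232–260.

[17] Kothari, P., Nayyeri, A., O'Donnell, R. and Wu, C. (2014). Testing surface area. In *Proc. 25th ACM–SIAM Symp. Discrete Algorithms*, pp. 1204–1214.

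[18] Lapidus, M. L., Pearse, E. P. J. and Winter, S. (2011). Pointwise tube formulas for fractal sprays and self-similar tilings with arbitrary generators. *Adv. Math.* **227**, 1349–1398.

[19] Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems* **24**.

[20] Neeman, J. (2014). Testing surface area with arbitrary accuracy. In *Proc. 46th ACM Symp. Theory of Computing*, pp. 393–397.

[21] Pateiro-López, B. and Rodríguez-Casal, A. (2008). Length and surface area estimation under smoothness restrictions. *Adv. Appl. Prob.* **40**, 348–358.
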